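# Optimal rates, up to logarithms, for competing with the best k points under a convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner outputs $K$ points and pays, on each observation, the smallest of their losses. It competes with the best set of $k\le K$ points. For convex Lipschitz losses, fixed $k\ge2$ and $K$, and unrestricted dimension, we prove that the minimax excess risk is $n^{-\gamma_L}$ up to logarithmic factors, where $L=\lfloor K/k\rfloor$ and $\gamma_L=(2^L-1)/(2^{L+1}-1)$. In particular, learning two points with two has rate $n^{-1/3}$, whereas learning one has rate $n^{-1/2}$. For strongly convex Lipschitz losses and $K$ not a multiple of $k$, the rate is $n^{-2\gamma_L}$ up to logarithmic factors, and a variant of the empirical star algorithm attains it. No fixed number of extra points restores the rates of the case $k=1$.

CONTENTS

1. Context
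2. The layered algorithms
3. The main results
4. Intermediate results on proxies
5. Proof of the main results
6. Extensions

## 1. CONTEXT

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most 1. Let $\ell:\Theta\times\mathcal Z\to[0,1]$ be such that every $\ell(\cdot,z)$ is convex and 1-Lipschitz. We call this a *convex problem*. It is *strongly convex* if every $\ell(\cdot,z)-|\cdot|^2/2$ is convex. Measurability questions are left aside.

The data $Z_1,\dots,Z_n$ are i.i.d. with unknown law $P$, and $P_n$ is their empirical law. Write $\ell_c=\ell(c,\cdot)$. For a finite set $C\subset\Theta$, put

$$\ell_C=\min_{c\in C}\ell_c,\qquad R(C)=P\ell_C,\qquad r(C)=P_n\ell_C .$$

Let $C^*$ minimize $R$ among sets of at most $k$ points. A procedure knows the problem and returns a set $\hat U$ of at most $K\ge k$ points. The quantity of interest is

$$V_n(k,K)=\sup_{\text{problems}}\ \inf_{\hat U}\ \sup_P\ \big\{\mathbb E R(\hat U)-R(C^*)\big\},\tag{1.1}$$

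where the first supremum runs over convex problems of all dimensions. We write $V_n^{\rm sc}(k,K)$ when it runs over strongly convex problems. This criterion includes $k$-means, facility location with convex costs, and the training of $k$ models for a heterogeneous population [8, 15].

For $k=K=1$, the two rates are $n^{-1/2}$ and $n^{-1}$, although uniform convergence fails [9, 16]. For $k\ge2$, dimension-free results concern special losses. For $k$-means with $K=k$, the rate in $n$ is $n^{-1/2}$ [1, 5], the dependence on $k$ is known [7, 17], and $n^{-1}$ holds under a margin condition [12]. We know of no previous determination of (1.1) for any $k\ge2$.

Our starting point is Audibert's empirical star algorithm [2, 3]. It takes an empirical risk minimizer, combines it with one more element, and thereby turns the slow rate of selection into the fast rate. Liang, Rakhlin and Sridharan [13] extended it to infinite classes. Here the union of two sets can play the role of the segment between two functions, because $\min(a,b)=\frac{a+b}2-\frac{|a-b|}2$. The benefit of taking the better of two choices is known in online learning [6].

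One could thus expect that one extra point, or twice as many points, brings back the rates of the case $k=1$. We show that this is false, and we find what extra points do buy.

Throughout, $A$ is a numerical constant that may change from line to line, and

$$\gamma_L=\frac{2^L-1}{2^{L+1}-1},\qquad\text{so that}\qquad\gamma_0=0,\quad\gamma_L(3-2\gamma_{L-1})=1,\quad\tfrac12-\gamma_L\ge2^{-L-2}.$$

## 2. The layered algorithms

Both algorithms replace each point of an empirical risk minimizer by $L$ approximations of increasing accuracy. Coarse approximations generalize well. Fine ones fit better but may fail on new data, and the coarse ones limit the cost of these failures.

**Proxies.** Fix subgradients $\nabla\ell(c,z)$ of norm at most 1, and let $\Pi$ be the projection onto $\Theta$. Given a target $c$, a starting point $\bar c$ and an accuracy $\alpha>0$, set $x_1=\bar c$. As long as some sample point satisfies $\ell(x_t,Z_i)>\ell(c,Z_i)+\alpha$, take the first such point and set

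$$x_{t+1}=\Pi\big(x_t-\eta_t\nabla\ell(x_t,Z_i)\big).$$

The last iterate is the *proxy* of $c$ when $\eta_t=\alpha$, and the *fast proxy* of $c$ when $\eta_t=2/(t+1)$. Unless stated otherwise, $\bar c$ is a fixed point of $\Theta$.

**Capped minimum.** For functions $u,b$ and $a>0$, let $T_a(u,b)=\max\{\min(u,b),\,u-a\}$. Then

$$\min(u,b)\le T_a(u,b)\le u\le T_a(u,b)+a.\tag{2.1}$$

Moreover, for any function $h$ and any $a'\ge0$, we have pointwise

$$u\le h+a\ \text{ and }\ b\le h+a'\quad\Longrightarrow\quad T_a(u,b)\le h+a'.\tag{2.2}$$

**The layered algorithm ($Lk$ points).** Let $\hat C$ minimize $r$ among sets of at most $k$ points. Let $C_j$ be the set of proxies of its points at accuracy $2^{-j}$. For a confidence level $\varepsilon$ and a large numerical constant $A_0$, put

$$x=A_0\,\frac{Lk\log n+\log(2/\varepsilon)}{n},\qquad E_m(i)=2^{-i}(4^ix)^{\gamma_m}.$$

If $x>1$, return any point. Otherwise start from the constant function $u=1$ and from $i=0$, and perform the following round for $m=L,L-1,\dots,1$.

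1. Set $u_i=u$ and $u_l=T_{2^{-i}}(u,\ell_{C_l})$ for $l>i$. Set $\sigma_l=P_n\big(\min(u,\ell_{\hat C})-u_l\big)_+$.
2. Define the real number $\bar\jmath$ by $4^{\bar\jmath}x=(4^ix)^{\gamma_m}$. Let $j$ be the first integer of $[i,\bar\jmath]$ with $\sigma_j\ge2\cdot40^{m-1}\,2^{\bar\jmath-j}E_m(i)$. If there is none, let $j=\lfloor\bar\jmath\rfloor$.
3. Add $C_j$ to the output, and replace $(u,i)$ by $(u_j,j)$.

**The layered star algorithm ($Lk+1$ points).** Cut the data into three samples of equal size. In this description and in Section 5.2, $n$ denotes that size. Let $J=\lceil\log_2n\rceil+1$.

1. Let $C^{(1)}$ and $C^{(2)}$ minimize the empirical risks of the first two samples among sets of at most $k$ points. The *cell* of a point in a set consists of the $z$ for which it has the smallest loss, ties being broken in a fixed order.
2. Consider each $c\in C^{(2)}$ whose cell contains $n_c\ge1$ points of the second sample. Let $\bar c$ be the point of $C^{(1)}$ nearest to $c$, and let $\rho_c$ be the smallest element of $\{1/n,2/n,\dots,1\}$ with $\rho_c\ge|c-\bar c|$. Put
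$$q_c=n_c^{1-\gamma_L},\qquad a_{c,s}=q_c^{\,2^{-s}-1}\quad(0\le s\le L).$$
For $1\le s\le L$, let $c^s$ be the proxy of $c$ on the second sample, started from $\bar c$, at accuracy $\rho_ca_{c,s}$. Let $U$ be the set of all these proxies.
3. (Star step.) On the third sample, find $c^+$ maximizing $P_n(\ell_U-\ell_c)_+$ over $c\in\Theta$. Compute its fast proxies $c_j^+$ at accuracies $2^{-j}$, $2\le j\le J$. Return $U$ together with the $c_j^+$ that maximizes $P_n\min\{(\ell_U-\ell_{c_j^+})_+,2^{-j}\}$.

The sequence used in step 2 is decreasing, or constant when $n_c=1$. It satisfies

$$a_{c,0}=1,\qquad a_{c,s-1}/a_{c,s}^2=q_c,\qquad a_{c,L}=n_c^{-\gamma_L}.\tag{2.3}$$

## 3. The main results

**Theorem 1** *Let $k,L\ge1$, $n\ge6$ and $0<\varepsilon<1$. Each of the following holds with probability at least $1-\varepsilon$, whatever the dimension and the law $P$.*

*(i) For a convex problem, the layered algorithm returns at most $Lk$ points and*

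$$R(\hat U)-R(C^*)\le A^L\Big(\frac{k\log n+\log(1/\varepsilon)}{n}\Big)^{\gamma_L}.$$

*(ii) For a strongly convex problem, the layered star algorithm returns at most $Lk+1$ points and*

$$R(\hat U)-R(C^*)\le A_{k,L}\,(\log n)^{10}\log^2(n/\varepsilon)\;n^{-2\gamma_L},$$

*where $A_{k,L}$ depends only on $k$ and $L$.*

**Theorem 2** *Let $k\ge2$, $L\ge1$, $K<(L+1)k$ and $n\ge A(Lk)^5$. Then*

$$V_n(k,K)\ge A^{-Lk}\,n^{-\gamma_L}\qquad\text{and}\qquad V_n^{\rm sc}(k,K)\ge A^{-Lk}\,n^{-2\gamma_L}.$$

*The problems used have dimension at most $2(L+1)n$. In the convex one, $R(C^*)=0$.*

For fixed $k\ge2$, taking $\varepsilon=1/n$ gives the following minimax exponents, up to logarithmic factors in the rates. The entry $1/2$ is established in Section 6.

| | $K=k$ | $k<K<2k$ | $2k<K<3k$ | $3k<K<4k$ | $Lk<K<(L+1)k$ |
|---|---|---|---|---|---|
| convex | 1/3 | 1/3 | 3/7 | 7/15 | $\gamma_L$ |
| strongly convex | 1/2 | 2/3 | 6/7 | 14/15 | $2\gamma_L$ |

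For $K=Lk$ with $L\ge2$, the convex exponent is $\gamma_L$. In the strongly convex case we only obtain that it lies between $2\gamma_{L-1}$ and $2\gamma_L$.

Thus, under strong convexity, the star step raises the exponent from $1/2$ to $2/3$, and the next $k-2$ points do not raise it further.

**Corollary 3** *Fix $k\ge2$. To have $V_n(k,K)\le n^{-1/2}(\log n)^{O(1)}$, it is necessary and sufficient to use $K=(1+o(1))\,k\log_2\log n$ points.*

*Proof.* For sufficiency, take $L=\lceil\log_2\log n\rceil$ in Theorem 1(i). For necessity, suppose $L=\lfloor K/k\rfloor\le\log_2\log n$. Theorem 2 then forces $n^{2^{-L-2}}\le(\log n)^{O(1)}$, that is, $L\ge(1-o(1))\log_2\log n$. □

## 4. Intermediate results on proxies

The tools of the first two lemmas are classical. They are the perceptron argument, the weighted analysis of subgradient descent in [11], and sample compression [10, 14].

**Lemma 4** *If $|c-\bar c|\le\rho$, the proxy $c'$ of $c$ at accuracy $\alpha$ is reached in at most $\rho^2/\alpha^2$ steps, and $|c'-c|\le\rho$. For a strongly convex problem, the fast proxy is reached in at most $2/\alpha$ steps. In both cases,*

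$$\ell_{c'}\le\ell_c+\alpha\quad\text{on the sample}.\tag{4.1}$$

*Proof.* Inequality (4.1) is the stopping rule. Let $D_t=|x_t-c|^2$, and let $g_t$ be the subgradient used at step $t$. Then

$$D_{t+1}\le D_t-2\eta_t\langle g_t,x_t-c\rangle+\eta_t^2.$$

Convexity gives $\langle g_t,x_t-c\rangle>\alpha$. With $\eta_t=\alpha$ we get $D_{t+1}<D_t-\alpha^2$, which proves the first claim.

Strong convexity gives $\langle g_t,x_t-c\rangle>\alpha+D_t/2$. With $\eta_t=2/(t+1)$ we get

$$t\alpha<1+\tfrac14t(t-1)D_t-\tfrac14t(t+1)D_{t+1}.$$

Summing over $N$ steps yields $\alpha N(N+1)/2<N$. □

A proxy can be recomputed without knowing its target. It suffices to know the starting point, the step sizes and the list of sample points used. We formalize this as follows.

A *word* is a finite sequence of letters, each being a point of $\mathcal Z$ or an integer in $\{1,\dots,n\}$. A *decoder* is a map from words to bounded functions on $\mathcal Z$. It may depend on $P$ but not on the sample. A function has *size at most $N$* if it is decoded from a word of length at most $N$ whose points all belong to the sample. Below, each proxy costs one letter per step and $O(1)$ letters for its parameters.

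**Lemma 5** *Fix a decoder and $n\ge2$. With probability at least $1-\varepsilon$, for all $N\ge1$ and all $g$ of size at most $N$,*

$$|Pg-P_ng|\le A\Big(\sqrt{y\,P_ng^2}+y\|g\|_\infty\Big),\qquad y=\frac{N\log n+\log(1/\varepsilon)}n .$$

*Proof.* The claim is trivial for $N>n/2$. For smaller $N$, there are at most $(2n)^{N+1}$ ways to choose the sample indices and the integers that form the word. Fix one, and condition on the sample points it uses. Then $g$ is fixed, and $n'\ge n/2$ i.i.d. points remain.

We apply the empirical Bernstein inequality [4, Theorem 1] to these points. It states that, with probability at least $1-3e^{-t}$, the mean of $n'$ i.i.d. variables in an interval of length $b$ is within $\sqrt{2\hat Vt/n'}+3bt/n'$ of its expectation, where $\hat V$ is their empirical variance.

Here $b=2\|g\|_\infty$ and $\hat V\le2P_ng^2$. Putting back the omitted points changes the mean by at most $2N\|g\|_\infty/n$. Take $3e^{-t}=\varepsilon2^{-N}(2n)^{-N-1}$ and use a union bound. □

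The next lemma shows that the star step secures a logarithmic fraction of the best gain available from one point.

**Lemma 6** *Consider a strongly convex problem and a fixed function $u:\mathcal Z\to[0,1]$. Let $J=\lceil\log_2n\rceil+1$. For $c\in\Theta$ and $2\le j\le J$, let $c_j$ be the fast proxy of $c$ at accuracy $2^{-j}$, and let $g_j=\min\{(u-\ell_{c_j})_+,2^{-j}\}$. Let $c'$ be the $c_j$ for which $P_ng_j$ is largest. With probability at least $1-\varepsilon$, for all $c\in\Theta$,*

$$P(u-\ell_{c'})_+\ge\frac{P_n(u-\ell_c)_+}{8J}-A\,\frac{\log(n/\varepsilon)}n .$$

*Proof.* At a sample point where $u-\ell_c\in(2^{1-j},2^{2-j}]$, inequality (4.1) gives $g_j=2^{-j}$. Hence $(u-\ell_c)_+\le4\sum_jg_j+1/n$ on the sample, and

$$\max_jP_ng_j\ge\frac{P_n(u-\ell_c)_+-1/n}{4J}.$$

The function $g_j$ takes values in $[0,2^{-j}]$ and has size at most $A2^j$. Lemma 5 therefore gives $Pg_j\ge P_ng_j/2-A\log(n/\varepsilon)/n$. We conclude with $g_j\le(u-\ell_{c_j})_+$. □

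## 5. PROOF OF THE MAIN RESULTS

### 5.1. Proof of Theorem 1(i)

We may assume $x\le1$. Write $h=\ell_{\hat C}$. By (2.1), (2.2) and (4.1), each state $(u,i)$ of the algorithm satisfies:

- $4^ix\le1$;
- $u\le h+2^{-i}$ on the sample;
- $u\ge\min(1,\ell_U)$ everywhere, where $U$ is the set output so far.

In any round, the function $u_l-u_{l-1}$ is built from at most $(L+1)k$ proxies of at most $4^l$ steps each. Its size is therefore at most $ALk4^l$. If $A_0$ is large enough, Lemma 5 and Hoeffding's inequality give an event of probability at least $1-\varepsilon$ on which $r(C^*)\le R(C^*)+\sqrt x$ and all these functions $g=u_l-u_{l-1}$ satisfy

$$(P-P_n)g\le\sqrt{4^lx\,P_ng^2}+4^lx\,\|g\|_\infty.\tag{5.1}$$

We work on this event.

When $m$ rounds remain, define the potential

$$\Phi=(P-P_n)u+P_n\min(u,h)+40^mE_m(i).$$

Initially $\Phi=r(\hat C)+40^Lx^{\gamma_L}$. At the end $E_0(i)=2^{-i}$, so $\Phi\ge Pu\ge R(\hat U)$. Since $r(\hat C)\le r(C^*)$, it suffices to show that no round increases $\Phi$.

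Consider round $m$. Put

$$E=E_m(i),\qquad a=40^{m-1},\qquad w=\min(u,h),\qquad e_l=2^{-i}4^lx .$$

The definition of $\bar\jmath$ and the identity $\gamma_m(3-2\gamma_{m-1})=1$ give $E_{m-1}(\bar\jmath)=E$. For $i\le l\le\bar\jmath$, it follows that

$$e_l=4^{l-\bar\jmath}E,\qquad E_{m-1}(l)\le2^{\bar\jmath-l}E.\tag{5.2}$$

On the sample, $-2^{-i}\le u_l-w\le2^{-l}$. The negative part of $u_l-w$ has empirical mean $\sigma_l$, so

$$P_n(u_l-w)^2\le4^{-l}+2^{-i}\sigma_l .$$

Also $\|u_l-u_{l-1}\|_\infty\le2^{-i}$. Inequality (5.1) then gives

$$(P-P_n)(u_l-u_{l-1})\le\sqrt{10x}+\sqrt{2e_l\sigma_l}+\sqrt{2e_l\sigma_{l-1}}+e_l .$$

We sum over $i<l\le j$, where $j$ is the selected index, and bound three groups of terms.

*Terms containing $\sigma_l$ with $l<j$.* The selection rule gives $\sigma_l<2a2^{\bar\jmath-l}E$. By (5.2), these terms add up to at most

$$\sum_{l<j}3\sqrt{2e_l\sigma_l}\le6\sqrt a\,E\sum_{l\le j-1}2^{(l-\bar\jmath)/2}\le15\sqrt a\,E.$$

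*The term containing $\sigma_j$, and the terms $e_l$.* Since $\sqrt{2e_j\sigma_j}\le\sigma_j/2+e_j$, they add up to at most $\sigma_j/2+3E$.

*The terms $\sqrt{10x}$.* Let $y=4^ix\le1$. Then $\bar\jmath-i\le\log(1/y)$ and $\sqrt x=Ey^{1/2-\gamma_m}$. For $b>0$ we have $y^b\log(1/y)\le1/(eb)$. Hence these terms add up to at most $5\cdot2^mE\le10aE$.

Altogether,

$$(P-P_n)(u_j-u)\le\sigma_j/2+28aE.$$

Since $u_j\le u$, we also have $P_n\min(u_j,h)=P_nw-\sigma_j$. By (5.2), the change in $\Phi$ is at most

$$\big(-\sigma_j/2+a2^{\bar\jmath-j}E\big)+28aE-40aE .$$

If $j$ meets the threshold of the selection rule, the bracket is nonpositive. Otherwise $\bar\jmath-j<1$ and the bracket is at most $2aE$. In both cases $\Phi$ does not increase. □

### 5.2. Proof of Theorem 1(ii)

Let $\gamma=\gamma_L$, $\Lambda=\log(n/\varepsilon)$ and $\ell^*=\ell_{C^*}$. The sign $\lesssim$ hides factors depending only on $k$ and $L$. We intersect a bounded number of events of probability at least $1-\varepsilon$, which only affects the constants. Introduce

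$$G=\max_{c\in\Theta}P(\ell^*-\ell_c)_+,\qquad H=8J\big(G+A\Lambda/n\big).$$

The idea is that a small $G$ confines the empirical minimizers to small balls, while a large $G$ is exploited by the star step.

**Step 1: localization.** Lemma 6 with $u=\ell^*$ shows that, on each of the first two samples,

$$P_n(\ell^*-\ell_c)_+\le H\quad\text{for all }c\in\Theta.\tag{5.3}$$

Let $C$ be the empirical minimizer of one of these samples. Since $r(C)\le r(C^*)$,

$$P_n(\ell_C-\ell^*)_+\le P_n(\ell^*-\ell_C)_+\le kH.$$

Take $c\in C$ and $c^*\in C^*$, and let $I$ be the intersection of their cells. On $I$, strong convexity gives

$$\tfrac18|c-c^*|^2\le\big(\ell^*-\ell_{(c+c^*)/2}\big)+\tfrac12(\ell_C-\ell^*).$$

Consequently,

$$P_n(I)\,|c-c^*|^2\le12kH.\tag{5.4}$$

Now let $c\in C^{(2)}$. Some $c^*\in C^*$ shares at least $n_c/k$ points of the second sample with it. We apply Bernstein's inequality to the $k$ cells of $C^*$, which are deterministic. It shows that the cell of $c^*$ contains at least $n_c/(4k)-A\log(kn/\varepsilon)$ points of the first sample.

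If $n_c$ exceeds a suitable multiple of $\Lambda$, this number is at least $n_c/(8k)$. Then $c^*$ shares at least $n_c/(8k^2)$ points of the first sample with some point of $C^{(1)}$. Two applications of (5.4) give

$$n_c\,|c-\bar c|^2\lesssim nH.$$

For smaller $n_c$, this bound holds because $|c-\bar c|\le1$ and $nH\ge\Lambda$.

Put $\Gamma=\sum_c\rho_cq_c$. Using $\gamma<1/2$ and $H\ge1/n$, we obtain

$$B:=\frac{(1+\Gamma)\Lambda}n\lesssim\Lambda\sqrt H\,n^{-\gamma}.\tag{5.5}$$

**Step 2: a surrogate for $\ell_U$.** We condition on the first sample, and $P_n$ now refers to the second. For each $c$ used by the algorithm, define

$$v_c^0=\ell_{\bar c},\qquad v_c^1=\ell_{c^1},\qquad v_c^s=T_{\rho_ca_{c,s-1}}\big(v_c^{s-1},\ell_{c^s}\big)\quad(2\le s\le L).$$

Let $v=\min_cv_c^L$ and $g=v-\ell^*$. By (2.1), $\ell_U\le v\le1$.

By (2.2) and (4.1), we have $v_c^L\le\ell_c+\rho_ca_{c,L}$ on the sample. Since $n_ca_{c,L}=q_c$, this gives

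$$P_ng\le r(C^{(2)})-r(C^*)+\Gamma/n\le B.$$

By (5.3), $P_ng_-\le P_n(\ell^*-\ell_U)_+\le LkH$. Therefore

$$P_n|g|=P_ng+2P_ng_-\lesssim B+H.\tag{5.6}$$

**Step 3: chaining.** We have $\|v_c^s-v_c^{s-1}\|_\infty\le2\rho_ca_{c,s-1}$ for every $s\ge1$. For $s=1$ this follows from $|c^1-\bar c|\le2\rho_c$, and for $s\ge2$ it follows from (2.1).

For $0\le j\le J$, let $s(c,j)$ be the first $s$ with $\rho_ca_{c,s}\le2^{-j}$, or $L$ if there is none. Put $v_j=\min_cv_c^{s(c,j)}$. Then

$$\|v-v_j\|_\infty\le2L2^{-j}.$$

If $1\le s\le s(c,j)$, then $\rho_ca_{c,s-1}>2^{-j}$. By Lemma 4 and (2.3), the proxy $c^s$ uses at most $a_{c,s}^{-2}=q_c/a_{c,s-1}\le2^j\rho_cq_c$ steps. Thus $v_j$ has size $\lesssim1+2^j\Gamma$.

Let $g_j$ be the soft thresholding of $v_j-\ell^*$ at level $2L2^{-j}$, that is,

$$g_j=\operatorname{sign}(v_j-\ell^*)\big(|v_j-\ell^*|-2L2^{-j}\big)_+.$$

Then $g_0=0$, $|g_j|\le|g|$ and $\|g_j-g\|_\infty\le4L2^{-j}$. The increment $d_j=g_j-g_{j-1}$ has size $\lesssim1+2^j\Gamma$, and it satisfies

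$$\|d_j\|_\infty\lesssim2^{-j},\qquad P_nd_j^2\lesssim2^{-j}P_n|g|.$$

Lemma 5 gives $(P-P_n)d_j\lesssim\sqrt{B\,P_n|g|}+B$. We sum over $j$ and use $\|g-g_J\|_\infty\lesssim1/n$, (5.6) and (5.5). With $D=R(U)-R(C^*)\le Pg$, this yields

$$D_+\lesssim J\big(\sqrt{BH}+B\big)\lesssim J\Lambda^{1/2}H^{3/4}n^{-\gamma/2}+J\Lambda H^{1/2}n^{-\gamma}.\tag{5.7}$$

**Step 4: the star step.** Adding to $C^*$ a point that attains $G$ gives a set $C'$ of at most $k+1$ points with $R(C')=R(C^*)-G$. Since $\ell_U-\ell_{C'}\le\sum_{c\in C'}(\ell_U-\ell_c)_+$, we have

$$\max_cP(\ell_U-\ell_c)_+\ge\frac{D+G}{k+1}.$$

We condition on the first two samples. By Bernstein's inequality at a maximizer of the left-hand side, the empirical gain of $c^+$ is at least half of this maximum, minus $A\Lambda/n$. Lemma 6 with $u=\ell_U$ then gives, with $\eta=1/(16(k+1)J)$,

$$R(\hat U)-R(C^*)\le D-\eta(D+G)+A\Lambda/n\le D_+-\frac{\eta H}{8J}+A\Lambda/n .$$

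The negative term is of order $H/J^2$. By Young's inequality, it absorbs the two terms of (5.7) at costs of order $J^{10}\Lambda^2n^{-2\gamma}$ and $J^4\Lambda^2n^{-2\gamma}$. Since $2\gamma<1$, the result follows. □

### 5.3. Proof of Theorem 2

The construction has $L+1$ levels, and each level needs $k$ points of its own. Points that serve a fine level are penalized on coarser levels. The penalty adapts Feldman's use of random subsets of a packing [9].

We may take $K=(L+1)k-1$. Put

$$\gamma=\gamma_L,\quad q=n^{1-\gamma},\quad a_s=q^{2^{-s}-1},\quad t_s=\lceil a_s^{-2}\rceil,\quad\tau=\frac1{16K},\quad\kappa=\frac{\tau^2}{8L},\quad\omega=e^{2\pi\sqrt{-1}/k}.$$

Then $t_0=1$ and $\sqrt n\le t_1\le\dots\le t_L\le n$. As in (2.3), $a_{s-1}/a_s^2=q$ and $a_L=n^{-\gamma}$.

**The problem.** Let $W_0=\{1\}$. For $s\ge1$, consider the unit vectors of $\mathbb C^{t_s}$ whose coordinates lie in $t_s^{-1/2}\{\omega,\dots,\omega^k\}$. Let $W_s$ be a maximal family of such vectors with $|\langle w,w'\rangle|\le\tau$ for all distinct $w,w'$.

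For fixed $w$ and uniform $w'$, Hoeffding's inequality gives $\mathbb P(|\langle w,w'\rangle|>\tau)\le4e^{-\tau^2t_s/4}$. By maximality,

$$|W_s|\ge\tfrac14e^{\tau^2t_s/4}.\tag{5.8}$$

Let $\Theta$ be the set of $c=(c_0,\dots,c_L)$ in which each block has the form $c_s=\sum_{w\in W_s}\lambda_ww$, with complex coefficients satisfying $\sum_w|\lambda_w|\le1$. For such a block,

$$|c_s|^2\le\max_{w\in W_s}|\langle c_s,w\rangle|.\tag{5.9}$$

An observation is $z=(s,i,v,F)$. It consists of a level $s\in\{0,\dots,L\}$, indices $1\le i\le t_s$ and $1\le v\le k$, and subsets $F_p\subset W_p$ for $s<p\le L$. Define

$$\ell(c,z)=\max\Big\{\big|c_{s,i}-\omega^vt_s^{-1/2}\big|,\ \max_{p>s}\max_{w\in F_p}\big(|\langle c_p,w\rangle|-\tau\big)\Big\}.$$

This loss is convex and 1-Lipschitz, with values in $[0,2]$. Dividing both the domain and the loss by $2\sqrt{L+1}$ gives a convex problem in the sense of Section 1. We apply this scaling at the end.

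**The distributions.** Draw $w^*=(w_0^*,\dots,w_L^*)$ uniformly from $\prod_sW_s$. Given $w^*$, the law $P$ is as follows.

- The level is $s<L$ with probability $\mu_s=\kappa t_{s+1}/n$. It is $L$ with the remaining probability $\mu_L\ge1/2$.
- The pair $(i,v)$ is uniform.
- Independently, each $F_p$ is a uniform subset of $W_p\setminus\{w_p^*\}$.

The set $\{\omega^jw^*:1\le j\le k\}$ has zero risk. Indeed, one of its points cancels the first term of the loss, and none of them is penalized by the second.

**The learner does not find $w^*$.** Let the *height* of $c\in\Theta$ be the largest $s\ge1$ with $|c_s|^2\ge2\tau$, or 0 if there is none. By (5.9), a point of height $s\ge1$ can be given a *label* $w\in W_s$ with $|\langle c_s,w\rangle|\ge2\tau$.

Fix $s\ge1$, and let $M$ be the number of observations of level less than $s$. Given the levels, the sets $F_s$ of these observations have a joint density at most $2^M$ with respect to independent uniform subsets of $W_s$. Under this reference law, the output is independent of $w_s^*$. The probability that some output point has height $s$ and label $w_s^*$ is therefore at most $K\,\mathbb E2^M/|W_s|$.

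We have $\mathbb E2^M\le\exp(n\sum_{p<s}\mu_p)\le e^{\tau^2t_s/8}$. By (5.8), the probability in question is at most $4Ke^{-\tau^2\sqrt n/8}$, which is at most $1/(2L)$ when $n\ge A(Lk)^5$. Hence, with probability at least $1/2$, no output point is labelled by a block of $w^*$. We work on this event.

**One level is short of points.** Since $K<(L+1)k$, there is a level $s$ such that at most $k-1$ output points have height $s$. Say that $c$ *serves* the pair $(i,v)$ if

$$\big|c_{s,i}-\omega^vt_s^{-1/2}\big|<\frac1{k\sqrt{t_s}}.$$

Distinct $k$-th roots of unity are at least $4/k$ apart, so a point serves at most one $v$ for each $i$. Serving also requires $|c_{s,i}|^2>1/(4t_s)$, so a point of height less than $s$ serves at most $8\tau t_s$ pairs.

The points of height at most $s$ thus serve at most

$$(k-1)t_s+8\tau Kt_s=(k-\tfrac12)t_s$$

of the $kt_s$ pairs. A new observation of level $s$ is served by none of them with probability at least $1/(2k)$.

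Independently, with probability at least $2^{-K}$, its sets $F_p$ contain the labels of all output points of height greater than $s$. Each of these points then has loss at least $\tau$.

When both events occur, every output point has loss at least $\tau/\sqrt{t_s}$. Hence

$$R(\hat U)\ge\frac{2^{-K}\tau}{2k}\cdot\frac{\mu_s}{\sqrt{t_s}}.$$

For $s<L$, we have $\mu_s/\sqrt{t_s}\ge\kappa a_s/(\sqrt2\,na_{s+1}^2)=\kappa n^{-\gamma}/\sqrt2$. For $s=L$, the same bound holds because $a_L=n^{-\gamma}$ and $\mu_L\ge1/2$.

After scaling, $\mathbb ER(\hat U)\ge\beta:=A^{-Lk}n^{-\gamma}$ on average over $w^*$, for every procedure. This proves the first bound.

**The strongly convex case.** The scaled domain lies in the ball of radius $1/2$ around the origin. On $\beta\Theta$, consider the loss

$$\tilde\ell(c,z)=\tfrac\beta2\,\ell(c/\beta,z)+\tfrac12|c|^2 .$$

It defines a strongly convex problem. Its optimal $k$-point risk is at most $\beta^2/8$. Every procedure has expected risk at least $\beta^2/2$, on average over $w^*$. Therefore $V_n^{\rm sc}(k,K)\ge3\beta^2/8$. □

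## 6. Extensions

**Strongly convex losses with $K=k$.** The lower bound of order $n^{-1/2}$ for $k$-means with $k\ge2$ [1, 5] applies to this case. It is matched up to logarithms as follows.

Let $C_j$ be the set of fast proxies of the points of $\hat C$ at accuracy $2^{-j}$, and let $x=k\log(n/\varepsilon)/n\le1$. From (4.1) and $r(C_j)\ge r(\hat C)$, we get $P_n|\ell_{C_j}-\ell_{\hat C}|\le2^{1-j}$. The increment $\ell_{C_j}-\ell_{C_{j-1}}$ thus has empirical second moment at most $6\cdot2^{-j}$, and its size is at most $Ak2^j$.

By Lemma 5, its deviation is at most $A(\sqrt x+2^jx)$. The set $C_0$ is deterministic. Summing up to the first $j$ with $2^{-j}\le\sqrt x$, and applying Hoeffding's inequality to $C_0$ and $C^*$, gives $R(C_j)-R(C^*)\le A\sqrt x\log n$ with probability at least $1-3\varepsilon$.

**Approximate minimizers.** In Section 5.1, the optimality of $\hat C$ is used only to write $r(\hat C)\le r(C^*)$. The layered algorithm can therefore be applied to any $k$-point set computed from the sample, and the bound increases by the empirical suboptimality of that set. This post-processing uses polynomially many loss evaluations, subgradients and projections. We make no claim on the cost of minimizing $r$.

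**Other losses.** Section 5.1 uses convexity only through Lemma 4. Consider any loss with values in $[0,1]$, and suppose that a deterministic online algorithm with outputs in $\Theta$ has regret at most $b\sqrt T$ after any number $T$ of rounds, with $b\ge1$. Feeding it the violated sample points produces a proxy in at most $b^2/\alpha^2$ steps. Theorem 1(i) then holds with $kb^2\log n$ in place of $k\log n$.

**What is not settled.** We have not determined the logarithmic factors, nor the strongly convex exponent when $K=Lk$ with $L\ge2$. The losses of Section 5.3 are not smooth and their dimension grows with $n$. Theorem 2 therefore does not exclude faster rates for smooth losses or in fixed dimension.

## References

[1] A. Antos. Improved minimax bounds on the test and training distortion of empirically designed vector quantizers. *IEEE Transactions on Information Theory*, 51:4022–4032, 2005.

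[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[3] J.-Y. Audibert. Proof of the optimality of the empirical star algorithm. Note accompanying [2].

[4] J.-Y. Audibert, R. Munos, and Cs. Szepesvári. Exploration-exploitation trade-off using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

[5] P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 44:1802–1813, 1998.

[6] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

[7] V. Cohen-Addad, S. Lattanzi, and C. Schwiegelshohn. Almost optimal PAC learning for k-means. *STOC*, 2025.

[8] L. Ding, Z. Chen, X. Wang, and W. Yin. Efficient algorithms for sum-of-minimum optimization. *ICML*, 2024.

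[9] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[10] T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

[11] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[12] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 43:592–619, 2015.

[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[15] Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

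[16] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[17] Optimal rates for learning k-means. Preprint, arXiv:2612.45100.
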